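# On the Complexity and Stability of the Holomorphic SVD: Near-Optimal Pseudo-Circulant Decoupling Is Tractable, Diagonal Decoupling Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to decouple a noisy matrix of transfer functions with short para-unitary filters, measuring their length through the annulus on which they are holomorphic and bounded. For Laurent polynomial data and a block pseudo-circulant middle factor, we give a randomized algorithm whose filter length and expected residual are optimal up to factors polynomial in the matrix size. It needs no separation of the singular values and never computes them, and its expected cost in exact arithmetic is polynomial. If the middle factor must be diagonal, as in the polynomial SVD and EVD, the same task is NP-hard, even with losses exponential in the matrix size. For a fixed holomorphic system and small noise $\varepsilon$, the algorithm recovers the moduli of the analytic singular values within $O(\varepsilon)$ and the singular subspaces within $O(\varepsilon\log^m(1/\varepsilon))$, with probability at least $3/4$. Here $m$ is the largest order of contact between singular values, and the second rate is sharp. When the singular values are distinct nonzero functions up to sign, the multiplexing indices are recovered exactly.

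## 1 Introduction

A broadband multiple-input multiple-output system is decoupled by placing lossless filter banks at its two ends, at a cost governed by the length of the filters. The polynomial eigenvalue and singular value algorithms of [4, 5] reduce the off-diagonal energy iteratively, but they tend to sort the singular values at each frequency, which makes the filters long. The algorithms of [6, 7] aim instead at analytic factors, which can be much shorter.

We write matrices as functions of $\Omega$, where $z=e^{j\Omega}$, and we put $X^P(\Omega)=X(\bar\Omega)^H$. A para-unitary matrix is holomorphic, $2\pi$ periodic and unitary on $\mathbb R$. Let $A$ be a holomorphic $2\pi$ periodic $M\times N$ matrix, where throughout $N\le M$ and $M\ge2$. By [2, 3] it has an analytic SVD
$$A=\sum_{a=1}^N\sigma_a\,\mathring u_a\mathring v_a^P, \tag{1}$$
in which the $\sigma_a$ are real on $\mathbb R$, the families $\mathring u_1,\dots,\mathring u_M$ and $\mathring v_1,\dots,\mathring v_N$ are orthonormal on $\mathbb R$, and everything is $2\pi L$ periodic for some integer $L$. The shift $\Omega\mapsto\Omega+2\pi$ permutes the distinct functions $\sigma_a^2$, and the cycle lengths are the *multiplexing indices*.

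Barbarino [1, Theorem 4] restored the period $2\pi$ by proving that $A=UCV^P$ with para-unitary $U,V$. The last $M-N$ rows of $C$ vanish, and the others form a block diagonal matrix with *pseudo-circulant* blocks
$$\begin{bmatrix}\phi_0&z^{-1}\phi_{k-1}&\cdots&z^{-1}\phi_1\\ \phi_1&\phi_0&\ddots&\vdots\\ \vdots&\ddots&\ddots&z^{-1}\phi_{k-1}\\ \phi_{k-1}&\cdots&\phi_1&\phi_0\end{bmatrix},$$
where the $\phi_i$ are holomorphic and $2\pi$ periodic. We call any such triple $(U,C,V)$ a *decomposition*. Two problems are left open in [1]: to compute a decomposition without first finding the singular values, and to determine its stability.

Both problems are delicate. Random noise removes all crossings of singular values with probability one, and the exact factors of the noisy matrix become longer as the noise decreases [8]. The recovery methods of [9, 10] align segments on which the values are well separated, and are assessed by simulation. We know of no earlier guarantee that compares the output of an algorithm with the shortest possible filters.

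Let $\|\cdot\|$ be the spectral norm, and set
$$|X|_\rho=\sup_{|\operatorname{Im}\Omega|<\rho}\|X(\Omega)\|,\qquad \|X\|_2^2=\int_0^{2\pi}\|X(\Omega)\|_F^2\,d\Omega .$$
A para-unitary $U$ has *width* $\rho$ if $|U|_\rho\le2$, and a decomposition has width $\rho$ if both $U$ and $V$ do. The impulse responses are then bounded by $2e^{-\rho|l|}$ at time $l$. A para-unitary Laurent polynomial of order $n$, meaning that its powers lie between $z^{-n}$ and $z^n$, has width $(\log2)/n$. Thus $1/\rho$ measures filter length. For a data matrix $B$ define
$$\operatorname{opt}_\rho(B)=\inf\{\|B-UCV^P\|_2:\ (U,C,V)\text{ has width }\rho\}.$$
The infimum ranges over all block structures, the diagonal one included.

Our first result, Theorem 1, is an algorithm for Laurent polynomial data that returns a decomposition of width $\rho/K$ with
$$\mathbb E\,\|B-UCV^P\|_2^2\le K^2\big(\operatorname{opt}_\rho(B)^2+\varepsilon^2\big),\qquad K=M^{O(1)} .$$
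The factor $K$ does not depend on $B$, on its order, on $\rho\le1$ or on the tolerance $\varepsilon$. Its exponent is large and we do not optimize it. The factors are holomorphic, so their truncations are para-unitary only up to an exponentially small error.

Next, Theorem 2 determines the modulus of stability at a fixed matrix $A$, among decompositions of a fixed small width. Together, these results answer the two questions of [1] for the pseudo-circulant decomposition.

Finally, Theorem 3 shows that the guarantee of Theorem 1 is NP-hard to achieve with a diagonal middle factor when $M$ is part of the input. The pseudo-circulant form was introduced to obtain existence, and it turns out to be also what makes near-optimal decoupling tractable.

Our algorithm looks for a matrix function that almost commutes with the system and has well separated eigenvalues. For constant matrices, generic elements of an approximate commutant are used by Maehara and Murota [11], and a gap-free guarantee for randomized joint diagonalization is due to He and Kressner [12]. We also use Minami's estimate [13, 14] and Kato's parallel transport [15]. The main new step is to join local solutions around the circumference with a loss independent of $\rho$ and $\varepsilon$. This is always possible, provided that the channels may come back permuted.

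## 2 Frames and Approximate Symmetries

Let $W_k(\Omega)$ be the matrix with entries $k^{-1/2}e^{jl(\Omega+2\pi i)/k}$, where $l,i=0,\dots,k-1$ index rows and columns. It is unitary on $\mathbb R$, it satisfies $|W_k|_\rho\le e^\rho$, and the shift by $2\pi$ permutes its columns cyclically. The pseudo-circulant matrices are exactly the matrices $W_k\operatorname{diag}(s_i)W_k^P$ whose $s_i$ are permuted in the same way [1, Section 4].

Multiplying the columns of $U$ and $V$ blockwise by the matrices $W_k$, we obtain
$$UCV^P=\sum_i s_iu_iv_i^P,\qquad (u_i,s_i,v_i)(\Omega+2\pi)=(u_{\tau(i)},s_{\tau(i)},v_{\tau(i)})(\Omega), \tag{2}$$
where the cycle lengths of $\tau$ on $\{1,\dots,N\}$ are the block sizes. For $i>N$ we let $u_i$ be the $i$-th column of $U$, with $s_i=0$ and $v_i=0$. We call these triples the *branches*. Conversely, holomorphic orthonormal branches that are permuted by the shift give a decomposition, after multiplication by $W_k^P$ on each cycle.

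### 2.1 Admissible Matrices

Fix $B$ and $0<\rho\le1$. Let $\mathcal M$ be the algebra of matrices $x=x_1\oplus x_2$ with square blocks of sizes $M$ and $N$. A *section* is a $2\pi$ periodic holomorphic function $X$ with values in $\mathcal M$, and it is Hermitian if $X=X^P$. Its *defect* is
$$\delta(X)=\|[X,H]\|_2,\qquad H=\begin{bmatrix}0&B\\B^P&0\end{bmatrix}.$$

A section has *size $\kappa\ge2$ at level $a>0$* if $|X|_{\rho/\kappa}\le\kappa$ and $\delta(X)\le\kappa a$. By Cauchy's estimate, $\|X'\|\le2\kappa^2/\rho$ on the strip of half that width. A matrix $x\in\mathcal M$ is *$\kappa$-admissible at $(\omega,a)$*, for real $\omega$, if $x=X(\omega)$ for such a section. If $x$ is Hermitian, we can take the Hermitian section $(X+X^P)/2$.

When we say that a construction preserves *admissibility*, we mean that it replaces $\kappa$ by $(M\kappa)^{O(1)}$, with an absolute exponent and the same $(\omega,a)$. Our constructions are nested only to a bounded depth, so all sizes will be $M^{O(1)}$.

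We will use the inequality
$$\|[F(y),T]\|_F\le \operatorname{Lip}(F)\,\|[y,T]\|_F\qquad(y=y^H), \tag{3}$$
which is immediate in an eigenbasis of $y$.

**Lemma 1.** *Let $x$ be Hermitian and $\kappa$-admissible.*

1. *Adjoints, products of two matrices, and linear combinations with polynomially many, polynomially bounded coefficients preserve admissibility.*
2. *If $F$ is holomorphic and bounded by $\kappa$ on $|\operatorname{Im}y|<1/\kappa$, then $F(x)$ is admissible.*
3. *Let $T\subset\mathbb R$ have at most $2M$ points, and let $f$ be holomorphic and bounded by $\kappa$ on the $1/\kappa$-neighbourhood of $T$. There is a rational function $F$, equal to $f$ on $T$, such that $F(x)$ is admissible.*
4. *If $x=p\oplus0$ is a projection and $\|g\|\le\kappa$, then $pgp\oplus0$ is admissible.*

*Proof.* Part 1 follows from the Leibniz rule and $\delta(X^P)=\delta(X)$. Let $X$ be a Hermitian section for $x$.

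For part 2, if $|\operatorname{Im}\Omega|\le\rho/(8\kappa^3)$ then $\|X(\Omega)-X(\operatorname{Re}\Omega)\|\le1/(4\kappa)$. The resolvent of $X(\Omega)$ is then at most $4\kappa$ on the boundary of the rectangle $|\operatorname{Re}y|\le\kappa+1$, $|\operatorname{Im}y|\le1/(2\kappa)$. Cauchy's formula defines a section $F(X)$ of norm $O(\kappa^3)$. By (3) its defect is at most $\kappa^2\delta(X)$.

For part 3, put $\theta=1/(16M\kappa)$ and
$$b(y)=\prod_{t\in T}\frac{y-t}{y-t+j\theta},\qquad F(y)=b(y)\sum_{t\in T}\frac{f(t)}{b'(t)(y-t)} .$$
Then $F=f$ on $T$, and $|b(y)|\le1$ for $\operatorname{Im}y\ge-\theta/2$. Given such a $y$, let $D$ be the union of the discs centred on $T$ with common radius $1/(2\kappa)$ or $3/(4\kappa)$. We choose the radius so that $y$ has distance at least $1/(8\kappa)$ from $\partial D$. On $\partial D$ we have $|1/b|\le(1+2\kappa\theta)^{2M}\le2$. The residue theorem gives
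$$F(y)=\mathbf 1_D(y)f(y)+\frac{b(y)}{2\pi j}\oint_{\partial D}\frac{f(w)\,dw}{b(w)(y-w)} .$$
Hence $|F(y)|=O(M\kappa)$, and part 2 applies.

For part 4, put $\theta=1/M$ and
$$b_\Omega(y)=\det\big[(y-X_2(\Omega))(y+j\theta-X_2(\Omega))^{-1}\big],\qquad Z(\Omega)=b_\Omega(X_1(\Omega)).$$
Work on a strip where $\|X(\Omega)-X(\operatorname{Re}\Omega)\|\le\theta/8$. For $|\operatorname{Im}y|\le\theta/4$, the matrix $R=y-X_2(\Omega)$ satisfies
$$\|(R+j\theta)v\|^2=\|Rv\|^2+2\theta\operatorname{Im}(v^HRv)+\theta^2\|v\|^2\ge\|Rv\|^2+\tfrac14\theta^2\|v\|^2 .$$
So $b_\Omega(y)$ is the determinant of a contraction. Cauchy's formula shows, as in part 2, that $Z$ is holomorphic and polynomially bounded.

For real $\Omega$ and $y$, we have $|b_\Omega(y)|\le|y-\nu|/\theta$ for every eigenvalue $\nu$ of $X_2(\Omega)$. Writing $B$ in eigenbases of $X_1$ and $X_2$ gives
$$\|ZB\|_F\le M\|X_1B-BX_2\|_F .$$
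Finally, $Z(\omega)=(1+j\theta)^{-N}p$. The required section is $|1+j\theta|^{2N}Z^PgZ\oplus0$, since both blocks of its commutator with $H$ are controlled by $ZB$. ∎

### 2.2 Joining Two Frames

A *frame* is a family of orthogonal projections $e_i=p_i\oplus q_i$, $i=1,\dots,M$, that sum to the identity, with $\operatorname{rank}p_i=1$ and $\operatorname{rank}q_i\le1$. It is admissible if all its members are. A matrix is *regular* if it equals $\sum_i\mu_ie_i$ for a frame and complex numbers $\mu_i$ at mutual distance at least $1$.

**Lemma 2.** *Let $x$ be Hermitian and $\kappa$-admissible, and suppose that in each of its two blocks the eigenvalues are simple and at least $\gamma\ge1/\kappa$ apart. Then one can construct an admissible frame.*

*Proof.* Link an eigenvalue of $x_1$ to one of $x_2$ when they differ by less than $\gamma/3$. Each eigenvalue has at most one link. The linked pairs and the unlinked eigenvalues form clusters at mutual distance at least $\gamma/3$. Their spectral projections are admissible by Lemma 1.3, with $f$ locally constant. Since $N\le M$, we can add each unlinked projection of $x_2$ to a different unlinked projection of $x_1$. ∎

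**Lemma 3.** *If $(e_i)$ and $(e_i')$ are admissible frames at the same $(\omega,a)$, then $\sum_i i\,e_i$ and $x'=\sum_i i\,e_i'$ are joined by a path of admissible regular matrices of polynomial length.*

*Proof.* If $h$ is Hermitian and admissible, conjugation by $e^{jth}$, $0\le t\le1$, moves a frame through admissible frames at polynomial speed. We apply three such moves to $(e_i)$, keeping its name.

*First move.* The matrix $[\operatorname{tr}(p_ip_k')]$ is doubly stochastic, so it is a convex combination of at most $M^2$ permutation matrices. Hence there is a permutation $\beta$, found by bipartite matching, with $\|p'_{\beta(i)}p_i\|\ge1/M$ for all $i$. The matrix
$$u=\zeta\sum_i\frac{e'_{\beta(i)}e_i}{\|p'_{\beta(i)}p_i\|},\qquad|\zeta|=1,$$
is admissible. Its first block $u_1$ is unitary and conjugates $p_i$ to $p'_{\beta(i)}$. Choose $\zeta$ so that the eigenvalues of $u_1$ have arguments in $[-\pi+\pi/M,\pi-\pi/M]$.

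The function $f(y)=\arccos(y)/\sqrt{1-y^2}$ is holomorphic off $(-\infty,-1]$. It is polynomially bounded within distance $M^{-2}$ of the spectrum of $\operatorname{Re}u_1=(u_1+u_1^H)/2$. Let $F$ interpolate it on that spectrum as in Lemma 1.3, and let $h$ be the Hermitian part of $(\operatorname{Im}u)F(\operatorname{Re}u)$. Since $f(\cos\varphi)\sin\varphi=\varphi$, we have $e^{jh_1}=u_1$. After this move, $\{p_i\}=\{p'_i\}$.

*Second move.* Repeat the construction with the second blocks, using only the $N$ members of each frame whose second block is nonzero. The first block of $u$, and hence that of $h$, is now a linear combination of the $p_i$. This move therefore fixes every $p_i$ and achieves $\{q_i\}=\{q'_i\}$.

*Third move.* Renumber the second frame, without changing $x'$, so that $q'_i=q_i$ and $p'_i=p_{\beta(i)}$ for a new permutation $\beta$. If $\beta(i)\ne i$, then $e_{\beta(i)}e'_i=p_{\beta(i)}\oplus0$. So $p\oplus0$ is admissible, where $p=\sum_{\beta(i)\ne i}p_i$. Choose a Hermitian $g=pgp$ with $\|g\|\le\pi$ such that $e^{jg}$ conjugates each $p_i$ to $p_{\beta(i)}$. By Lemma 1.4, $h=g\oplus0$ is admissible, and this move makes the frames equal.

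We have reached a matrix $\tilde x$ which, like $x'$, is a combination of the $e'_i$ with distinct integer coefficients. Finish with the segments
$$\tilde x\ \longrightarrow\ \tilde x+jx'\ \longrightarrow\ x'+jx'\ \longrightarrow\ x'.$$
On each of them, either the real or the imaginary parts of the coefficients are distinct integers. ∎

### 2.3 From a Section to a Decomposition

**Lemma 4.** *Let $X$ have size $M^{O(1)}$ at level $a$. Suppose that for every real $\Omega$ the matrix $X(\Omega)$ is within $1/20$ of a regular matrix. Then one can construct a decomposition of width $\rho/M^{O(1)}$ with $\|B-UCV^P\|_2\le M^{O(1)}a$.*

*Proof.* On a disc of radius $\rho/M^{O(1)}$ around any real point, $X$ stays within $1/10$ of one regular matrix $\sum\mu_ie_i$. Its resolvent is at most $5/2$ on the circles $|y-\mu_i|=1/2$. The corresponding Riesz projections $g_i$ have the same block ranks as the $e_i$. They satisfy $\|g_i\|\le5/4$ and, on $\mathbb R$,
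$$\|[g_i,H]\|_F\le4\|[X,H]\|_F .$$
The eigenvalue clusters have diameter at most $1/5$ and are at least $4/5$ apart, so the unordered family $\{g_i\}$ depends only on $X(\Omega)$. The $g_i$ therefore extend to a strip, and the shift by $2\pi$ permutes them.

Put $G=\sum_ig_i^Pg_i$. On $\mathbb R$ we have $I/M\le G\le2MI$ and $Gg_i=g_i^HG$. Hence the matrices
$$f_i=G^{1/2}g_iG^{-1/2}=:p_i\oplus q_i$$
form a frame at every real point. They are holomorphic and polynomially bounded on a strip of width $\rho/M^{O(1)}$ on which $\|G(\Omega)-G(\operatorname{Re}\Omega)\|\le1/(4M)$. The Leibniz rule and (3) give $\|[f_i,H]\|_F\le M^{O(1)}\|[X,H]\|_F$.

The section $\Gamma=\sum_if_i'f_i$ is skew-Hermitian on $\mathbb R$ and satisfies $f_i'=[\Gamma,f_i]$. So a solution of $\psi'=\Gamma\psi$ that starts in the range of $f_i$ stays there, with constant norm on $\mathbb R$.

For each cycle, of length $k$ say, pick one index $i$ and transport a unit vector in the range of $p_i(0)$. The result satisfies $u(\Omega+2\pi k)=e^{j\alpha}u(\Omega)$ with $|\alpha|\le2\pi$. Multiply it by $e^{-j\alpha\Omega/(2\pi k)}$ and use its translates for the rest of the cycle. Do the same with $q_i$ when it is nonzero, and put $s_i=u_i^PBv_i$.

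These branches give a decomposition. Since $\|\Gamma\|\le M^{O(1)}/\rho$ on a strip of width $\rho/M^{O(1)}$, Gronwall's inequality in the imaginary direction gives the claimed width. The residual is
$$B-\sum_ip_iBq_i=\sum_ip_i(p_iB-Bq_i),$$
which is bounded by the commutators $[f_i,H]$. ∎

**Example 1.** Let $S=\begin{bmatrix}0&1\\z&0\end{bmatrix}$ and $B=I+S$. The section $S\oplus S$ has defect zero and is regular everywhere, with eigenvalues $\pm e^{j\Omega/2}$. No Hermitian section has both properties. Ordering its eigenvalues would give a periodic frame, whereas the squared singular values $2\pm2\cos(\Omega/2)$ are exchanged by the shift. This is why regular matrices must be allowed complex eigenvalues. △

## 3 Near-Optimal Pseudo-Circulant Decomposition

We count exact arithmetic operations, evaluations of elementary functions, Gaussian draws and eigendecompositions of constant normal matrices. Rounding errors are not analysed.

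**Theorem 1.** *There are an absolute constant $c_0$ and a randomized algorithm with the following property. The input is an $M\times N$ Laurent polynomial $B$ of order $d$, a width $0<\rho\le1$ and a tolerance $\varepsilon>0$. With $K=M^{c_0}$, the algorithm determines a decomposition of width $\rho/K$ such that*
$$\mathbb E\,\|B-UCV^P\|_2^2\le K^2\big(\operatorname{opt}_\rho(B)^2+\varepsilon^2\big).$$
*The expected number of operations needed to obtain $U$ and $V$ with uniform error $\varepsilon'<1/2$ is polynomial in $M$, $d$, $1/\rho$, $\log(2+\|B\|_2/\varepsilon)$ and $\log(1/\varepsilon')$.*

### 3.1 A Random Frame at One Frequency

Put $a_0=\varepsilon\sqrt\rho$ and $n=\lceil\rho^{-1}\log((2+\|B\|_2/\varepsilon)/\rho)\rceil$. On the real space of Hermitian sections $X=\sum_{|l|\le n}X[l]e^{jl\Omega}$, consider the positive definite form
$$Q_a(X)=\frac1\rho\sum_le^{\rho|l|}\|X[l]\|_F^2+\frac{\delta(X)^2}{a^2}.$$
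By the Cauchy–Schwarz inequality, $|X|_{\rho/4}\le3Q_a(X)^{1/2}$.

In real coordinates, let $\mathbf Q$ be the matrix of this form and $\mathbf L$ the matrix of the surjection $X\mapsto X(\omega)$. A *trial at $(\omega,a)$* draws a standard Gaussian $\xi\in\mathbb R^{M^2+N^2}$ and sets
$$X=\mathbf Q^{-1}\mathbf L^T(\mathbf L\mathbf Q^{-1}\mathbf L^T)^{-1/2}\xi .$$
Then $Q_a(X)=\|\xi\|^2$, and every real linear functional $\ell$ satisfies
$$\operatorname{Var}\ell(X(\omega))=\max_{Y\ne0}\frac{\ell(Y(\omega))^2}{Q_a(Y)}. \tag{4}$$

The trial *succeeds* if $Q_a(X)\le32M^2$ and in each block of $X(\omega)$ consecutive eigenvalues are at least $\gamma=cM^{-4}$ apart. The absolute constant $c$ is fixed below. A successful $X$ has size $17M$ at level $a$, so Lemma 2 gives an admissible frame.

We use Minami's estimate in the form of [14, Corollary 2.4]. Let $y$ be any Hermitian matrix of size at most $M$, and let the $\xi_i$ be independent real random variables with densities at most $b$. Then $y+\operatorname{diag}(\xi_i)$ has at least two eigenvalues in a given interval $J$ with probability at most $\frac12(bM|J|)^2$.

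**Lemma 5.** *Let $E=B-U_0C_0V_0^P$ be the residual of any decomposition of width $\rho$. Put*
$$\Psi(t)=\sum_{l\in\mathbb Z}e^{-(t+2\pi l)^2/\rho^2},\qquad a_*(\omega)=\max\{a_0,\ \|\Psi(\cdot-\omega)E\|_2\}.$$
*If $a\ge a_*(\omega)$, a trial at $(\omega,a)$ succeeds with probability at least $7/8$.*

*Proof.* The branches of the given decomposition define frames $\hat e_i=u_iu_i^P\oplus v_iv_i^P$, with Frobenius norm $O(1)$ on $|\operatorname{Im}\Omega|<\rho$. On $\mathbb R$ we have $\|[\hat e_i,H]\|_F=O(\|E\|_F)$. Define the Hermitian sections
$$Y_i(\Omega)=\sum_{l\in\mathbb Z}g(\Omega-\omega+2\pi l)\,\hat e_i(\Omega+2\pi l),\qquad g(t)=e^{-t^2/\rho^2}\,\frac{\sin(t/2)}{t/2}.$$
Then $Y_i(\omega)=\hat e_i(\omega)$ and $\delta(Y_i)=O(a)$.

The Fourier coefficients of $Y_i$ are integrals over $\mathbb R$, and shifting the contour gives $\|Y_i[l]\|_F=O(\rho e^{-\rho|l|})$. Truncate $Y_i$ at order $n$ and add a constant to restore its value at $\omega$. This changes $Y_i$ uniformly by $O(e^{-\rho n})$. Since $e^{-\rho n}\le\rho$ and $e^{-\rho n}\|B\|_2\le a_0$, the resulting polynomial has $Q_a\le c_1$ for an absolute constant $c_1$.

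By (4),
$$\operatorname{Var}\ell(X(\omega))\ge\frac1{c_1M}\sum_i\ell(\hat e_i(\omega))^2 .$$
Therefore $X(\omega)$ has the law of $y+\sum_i\xi_i\hat e_i(\omega)$, where $y,\xi_1,\dots,\xi_M$ are independent Gaussians and $\operatorname{Var}\xi_i=1/(c_1M)$. Conditionally on $y$, Minami's estimate applies to both blocks with $b=\sqrt{c_1M}$.

Take at most $35M/\gamma$ intervals of length $2\gamma$ such that every subinterval of $[-17M,17M]$ of length $\gamma$ lies in one of them. The probability that some block has two eigenvalues in one of these intervals is at most $140c_1M^4\gamma$. We choose $c$ to make this at most $1/16$. Markov's inequality gives $\mathbb P(Q_a(X)>32M^2)\le1/16$, and outside this event $\|X(\omega)\|\le17M$. ∎

### 3.2 Closing the Circumference

*Proof of Theorem 1.* Put $\eta=1/200$. After a successful trial, the matrix $\sum_ii\,e_i$ formed from the frame of Lemma 2 has a Hermitian section of size at most $\kappa_1=M^{O(1)}$. Take an equispaced grid $\omega_k=k\Delta$ modulo $2\pi$, with $\eta\rho/(4\kappa_1^2)\le\Delta\le\eta\rho/(2\kappa_1^2)$.

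*Local frames.* At each $\omega_k$, run independent trials at the levels $a_0,2a_0,4a_0,\dots$ until one succeeds. Call its level $a_k$. Let $x^{(k)}=\sum_ii\,e_i$ be the resulting regular matrix and $X^{(k)}$ its section. Then $\|X^{(k)}-x^{(k)}\|\le\eta$ on $[\omega_k,\omega_{k+1}]$.

*Joining neighbours.* Round the eigenvalues of $X^{(k)}(\omega_{k+1})$ to the nearest integers. This gives a regular matrix within $2\eta$ of $x^{(k)}$. Its frame is admissible at $(\omega_{k+1},a_k)$ by Lemma 1.3.

Apply Lemma 3 at $(\omega_{k+1},a_k+a_{k+1})$ and sample the path. We get a chain of regular matrices from the rounded matrix to $x^{(k+1)}$, with steps at most $\eta$. The number of its members and the sizes of their sections are bounded by some $\kappa_2=M^{O(1)}$, which we take at least $\kappa_1$.

Divide the grid intervals into cells $J_l=[l\lambda,(l+1)\lambda]$, where $\lambda=\rho/M^{O(1)}$ satisfies
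$$\kappa_2\lambda\le\min\{\Delta,\ \eta\rho/(2\kappa_2^2)\}.$$
Assign the members of the chain and their sections, in order, to the last cells of $[\omega_k,\omega_{k+1}]$. Assign $x^{(k)}$ and $X^{(k)}$ to its other cells. Extending periodically, each $J_l$ carries a regular matrix $z_l$ and a section $Z_l$ with
$$\|Z_l-z_l\|\le\eta\ \text{ on }J_l,\qquad\|z_{l+1}-z_l\|\le2\eta,\qquad\lambda\|Z_l'\|\le\eta\ \text{ on }\mathbb R. \tag{5}$$

*Averaging.* Put
$$\chi(t)=\frac{1+\tanh(t/\lambda)}2,\qquad\chi_l(\Omega)=\int_{J_l}\chi'(\Omega-t)\,dt,\qquad X=\sum_{l\in\mathbb Z}\chi_lZ_l. \tag{6}$$
The function $\chi'$ is a probability density with $\int|t|\chi'(t)\,dt<\lambda$. Also $|\chi'(t+jy)|\le4\chi'(t)$ for $|y|\le\lambda$. Hence $X$ is a section with $|X|_\lambda\le4\kappa_2$.

For $\Omega\in J_i$, (5) gives $\|Z_l(\Omega)-z_i\|\le\eta(1+3|l-i|)$. Since $\sum_l\chi_l(\Omega)|l-i|\le2$, we get $\|X(\Omega)-z_i\|\le7\eta<1/20$.

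On $\mathbb R$, convexity gives $\|[X,H]\|_F^2\le\sum_l\chi_l\|[Z_l,H]\|_F^2$. The translates of one cell have total weight at most $1$, so
$$\delta(X)^2\le\sum_{J_l\subset[0,2\pi]}\delta(Z_l)^2\le\frac\Delta\lambda\,\kappa_2^2\sum_k(a_k+a_{k+1})^2\le M^{O(1)}\sum_ka_k^2 .$$
The output is the decomposition that Lemma 4 constructs from $X$. It has width $\rho/M^{O(1)}$ and squared residual at most $M^{O(1)}\sum_ka_k^2$.

*Expected residual.* Fix any decomposition of width $\rho$, with residual $E$. Lemma 5 gives
$$\mathbb E\,a_k^2\le4a_*(\omega_k)^2\sum_{t\ge0}4^t8^{-t}=8a_*(\omega_k)^2 .$$
Since $\sum_k\Psi(\Omega-\omega_k)^2=O(\rho/\Delta)$, we obtain
$$\mathbb E\sum_ka_k^2=O(\rho/\Delta)\,\big(\varepsilon^2+\|E\|_2^2\big).$$
Here $\rho/\Delta=M^{O(1)}$. The algorithm does not depend on the fixed decomposition, so we may take the infimum over it.

*Cost.* Comparison with $U_0=I$, $V_0=I$, $C_0=0$ shows that each grid point needs $O(n)$ trials on average. A trial is linear algebra in dimension $O(M^2n)$. Each $Z_l$ is evaluated at a real point by the explicit formulas of Lemmas 1–3, with polynomially many operations.

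The series (6) converges geometrically. The functions in Lemma 4 that determine $U,V$ are holomorphic and polynomially bounded on strips of width $\rho/M^{O(1)}$. Hence trigonometric interpolation, the trapezoidal rule for the Riesz integrals, and Taylor steps of length $\rho/M^{O(1)}$ for $\psi'=\Gamma\psi$ reach accuracy $\varepsilon'$ with a number of terms polynomial in $M$, $1/\rho$ and $\log(1/\varepsilon')$. ∎

## 4 Stability of Singular Values and Vectors

We now compare an approximate decomposition with the analytic SVD (1) of a fixed matrix $A$. For $N<a\le M$ put $\sigma_a=0$ and $\mathring v_a=0$. Write $a\sim b$ if $\sigma_a^2\equiv\sigma_b^2$, and let
$$P_a=\sum_{b\sim a}\mathring u_b\mathring u_b^P,\qquad R_a=\sum_{b\sim a}\mathring v_b\mathring v_b^P$$
be the projections on the left and right singular subspaces. The *order of contact* $m$ is the largest multiplicity of a real zero of $\sigma_a+\sigma_b$ or $\sigma_a-\sigma_b$ with $a\not\sim b$. If there is no such zero, $m=0$.

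**Theorem 2.** *Fix a holomorphic $2\pi$ periodic $A$ and a width $\rho>0$. All constants below depend only on $A$ and $\rho$, and $\varepsilon$ is sufficiently small.*

1. *Let a decomposition of width $\rho$ satisfy $\|A-UCV^P\|_2\le\varepsilon$. After one renumbering of its branches, on every interval of length $2\pi$,*
$$\big\||s_i|-|\sigma_i|\big\|_2=O(\varepsilon),\qquad\|(I-P_i)u_i\|_2+\|(I-R_i)v_i\|_2=O\big(\varepsilon\log^m(1/\varepsilon)\big).$$
2. *If moreover $\sigma_1^2,\dots,\sigma_N^2$ are distinct nonzero functions, the block sizes of $C$ are exactly the multiplexing indices of $A$.*
3. *Suppose that $\sim$ has at least two classes and that $\rho$ is small enough, depending on $A$. Then the second bound in part 1 is attained up to a constant, for every small $\varepsilon$.*

*Proof.* Enlarge $L$ to a multiple of $M!$, so that all functions are $2\pi L$ periodic. Put $e(\Omega)=\|A-UCV^P\|_F$. For a branch $(u,s,v)$ let $x_a=\mathring u_a^Pu$ and $y_a=\mathring v_a^Pv$. On $\mathbb R$,
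$$|\sigma_ay_a-sx_a|\le e,\qquad|\sigma_ax_a-\bar sy_a|\le e .$$
Passing to moduli and adding gives
$$\big||\sigma_a|-|s|\big|\,(|x_a|+|y_a|)\le2e. \tag{7}$$
Using (7) for two indices, we obtain
$$\big||\sigma_a|-|\sigma_b|\big|\,|x_a|\,(|x_b|+|y_b|)\le6e. \tag{8}$$

Consider any sequence of decompositions of width $\rho$ with $\varepsilon\to0$. By Montel's theorem, the $u_i$ converge uniformly on $\mathbb R$ along a subsequence. By (8), each limit has $x_ax_b\equiv0$ whenever $a\not\sim b$. By analyticity, it lies in the range of a single $P_a$.

Thus, for small $\varepsilon$, each $u_i$ stays within $1/(2M)$ of one such range on all of $\mathbb R$. By orthonormality, a class receives at most as many branches as it has elements, and hence exactly as many. Renumber so that $u_i$ belongs to the class of $i$.

At each point, some $a\sim i$ has $|x_a|\ge1/(2\sqrt M)$. So (7) gives the bound on $|s_i|$. For $b\not\sim i$ and $f\in\{x_b,y_b\}$, (8) gives
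$$\min\{1,\operatorname{dist}(\Omega,\mathcal Z)\}^m\,|f(\Omega)|=O(e(\Omega)),$$
where $\mathcal Z$ is the set of contact points, which is finite in each period.

The function $f$ is bounded on a fixed strip. Its Fourier partial sum $f_n$ of some order $n=O(\log(1/\varepsilon))$ is therefore uniformly within $\varepsilon$ of it. Taking norms over a full period, $\max|f_n|^2=O(n)\|f_n\|_2^2$. For a small constant $c$, the points within $c/n$ of $\mathcal Z$ thus carry at most half of the energy of $f_n$. On the remaining points the weight above is at least $(c/n)^m$. Hence $\|f_n\|_2=O(\varepsilon n^m)$, which proves part 1.

For part 2, the first bound matches the branches having $v_i=0$ with the indices $a>N$. The projection $P_i(\Omega+2\pi)$ belongs to the function $\sigma_i(\Omega+2\pi)^2$. So (2) forces $\sigma_{\tau(i)}(\Omega)^2=\sigma_i(\Omega+2\pi)^2$, and the two permutations agree on $\{1,\dots,N\}$.

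For part 3, take an exact decomposition of $A$ from [1, Theorem 4]. Let $\rho$ be so small that $|U|_\rho,|V|_\rho\le3/2$ and the factors of (1) are bounded on the strip. After a sign change in (1), there are $a\not\sim b$ and $\omega$ with $\sigma_a-\sigma_b=O(|\Omega-\omega|^m)$. The matrix
$$w=(\mathring u_a\mathring u_b^P+\mathring u_b\mathring u_a^P)\oplus(\mathring v_a\mathring v_b^P+\mathring v_b\mathring v_a^P)$$
satisfies $w_1A-Aw_2=(\sigma_b-\sigma_a)(\mathring u_a\mathring v_b^P-\mathring u_b\mathring v_a^P)$. Define the Hermitian section
$$Y(\Omega)=\sum_{l\in\mathbb Z}g_n(\Omega-\omega+2\pi l)\,w(\Omega+2\pi l),\qquad g_n(t)=\Big(\frac{\sin nt}{nt}\Big)^{m+2}.$$
For $|\Omega-\omega|\le\pi$ the terms with $l\ne0$ contribute $O(n^{-m-2})$. Consequently $Y$ is bounded on $\mathbb R$ uniformly in $n$, and
$$\|Y_1A-AY_2\|_2=O(n^{-m-1/2}),\qquad|Y|_\rho=O(e^{(m+2)n\rho}).$$

Take $n=\lfloor\log(1/\varepsilon)/(2(m+2)\rho)\rfloor$ and $t=c\,\varepsilon n^{m+1/2}$. Then $t|Y|_\rho\to0$, so $(e^{jtY_1}U,C,e^{jtY_2}V)$ has width $\rho$. Its residual is at most $t\|Y_1A-AY_2\|_2$, which is at most $\varepsilon$ for small $c$.

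For $|\Omega-\omega|\le1/n$ we have $|\mathring u_b^He^{jtY_1}\mathring u_a|\ge c't$. The unperturbed branches in the class of $a$ span the range of $P_a$. So one of them is moved out of that range by at least $c''tn^{-1/2}$ in $L^2$, which is of order $\varepsilon\log^m(1/\varepsilon)$. ∎

Suppose now that $A$ has an exact decomposition of width $\rho\le1$, and that we observe a Laurent polynomial $B$ with $\|B-A\|_2\le\varepsilon$. By Markov's inequality, with probability at least $3/4$ the output of Theorem 1 satisfies $\|A-UCV^P\|_2\le4K\varepsilon$. Its width $\rho/K$ is independent of $\varepsilon$, so Theorem 2 applies.

Under the hypotheses of part 3, no method can guarantee a better rate for the subspaces. Indeed, the same data can be within $\varepsilon$ of both $A$ and $e^{jtY_1}Ae^{-jtY_2}$.

**Example 2.** The matrix $A=\begin{bmatrix}1&1\\z&1\end{bmatrix}$ has singular values $2\cos(\Omega/4)$ and $2\sin(\Omega/4)$. They are $2$-multiplexed, and $m=1$. Add $t>0$ to the first entry. The rows now have different norms, so the singular values never meet and every exact decomposition is diagonal. By Theorem 2.2, its width tends to zero with $t$. For small $t$, the algorithm with fixed $\rho$ and tolerance $t$ instead returns, with probability at least $3/4$, one $2\times2$ block whose subspaces are within $O(t\log(1/t))$ of those of $A$. △

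## 5 Hardness of the Diagonal Decomposition

The proof of Theorem 1 accepts whichever permutation appears after one turn. A diagonal decomposition needs that permutation to be the identity, and this is a global combinatorial constraint.

For $I\subset\{1,\dots,M\}$, let $\mathfrak S_I$ be the group of permutations fixing every point outside $I$. Garey, Johnson, Miller and Papadimitriou [16] proved that the following problem is NP-complete: given $M$, sets $I_1,\dots,I_r$ and a permutation $\tau$, decide whether
$$\tau\in\mathfrak S_{I_1}\mathfrak S_{I_2}\cdots\mathfrak S_{I_r}. \tag{9}$$

To obtain hardness for polynomial filters too, we need an approximation lemma. It follows the splitting idea of Oswald and Shingel [17], keeping track of the dimension.

**Lemma 6.** *Let $U$ be an $M\times M$ para-unitary matrix of width $\rho\le1$, and let $0<\varepsilon<1/2$. After multiplying its first column by a scalar para-unitary function, $U$ is uniformly within $\varepsilon$, on $\mathbb R$, of a para-unitary Laurent polynomial of order $(M/\rho)^{O(1)}\log(1/\varepsilon)$.*

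*Proof.* Multiply the first column by $(\det U)^P$. Now $\det U=1$, and $|U|_{\rho/M}\le4$ by the three lines theorem.

The eigenvalue arguments of a Haar unitary matrix have two-point density $(2\pi)^{-2}\big(M^2-\sin^2(Mt/2)/\sin^2(t/2)\big)=O(M^4t^2)$ at separation $t$ [18]. So two eigenvalues are within $3\gamma$ with probability $O(M^4\gamma^3)$. Apply this to $gU(\Omega)$, with $g$ Haar distributed, on a grid of $(M/\rho)^{O(1)}/\gamma$ points. A union bound and the Hoffman–Wielandt inequality give a constant unitary $g$ for which the eigenvalues of $gU$ stay $\gamma=(\rho/M)^{O(1)}$ apart on $\mathbb R$.

Choose continuous arguments $\varphi_1<\dots<\varphi_M<\varphi_1+2\pi$. Their sum is constant, and a nontrivial cyclic shift would change it, so they are periodic. Absorbing a constant phase into $g$, we get $gU=e^{jh}$ with $h$ periodic, Hermitian and traceless. Cauchy's formula, with the cut of the logarithm in the gap after $\varphi_M$, bounds $h$ by $(M/\rho)^{O(1)}$ on a strip of width $(\rho/M)^{O(1)}$.

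Take a basis $h_\nu$ of the traceless Hermitian matrices consisting of Pauli matrices on coordinate planes. By the holomorphic inverse function theorem, $(t_\nu)\mapsto\prod_\nu e^{jt_\nu h_\nu}$ parametrizes a neighbourhood of $I$ of radius $M^{-O(1)}$ in $SL_M(\mathbb C)$. Hence, for some $n=(M/\rho)^{O(1)}$,
$$gU=(e^{jh/n})^n=\Big(\prod_\nu e^{jt_\nu(\Omega)h_\nu}\Big)^n,$$
where the $t_\nu$ are periodic, real on $\mathbb R$, and bounded by $1$ on that strip.

Each factor is a constant unitary conjugate of $\operatorname{diag}(e^{jt_\nu},e^{-jt_\nu})\oplus I$. A rescaled Fourier sum $f$ of order $(M/\rho)^{O(1)}\log(1/\theta)$ satisfies $|f|\le1$ and $|f-e^{jt_\nu}|\le\theta$. The Fejér–Riesz theorem gives $b$ of the same order with $|b|^2=1-|f|^2\le2\theta$. Replace the diagonal block by $\begin{bmatrix}f&-b^P\\b&f^P\end{bmatrix}$, with $\theta=(\varepsilon/(3nM^2))^2$. ∎

**Theorem 3.** *There is an absolute constant $c_2$ with the following property. From an instance of (9) and an integer $q\ge c_2(M+r)$, one can compute in time $q^{O(1)}$ a positive definite para-Hermitian $M\times M$ Laurent polynomial $B$, with coefficients in $\mathbb Q+j\mathbb Q$, such that:*

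1. *If (9) holds, there are a para-unitary Laurent polynomial $U$ of order at most $q^{O(1)}$ and a diagonal $S$ with $\|B-USU^P\|_2\le e^{-3q/4}$.*
2. *If (9) fails, then $\|B-USV^P\|_2>e^{-q/2}$ for all diagonal $S$ and all para-unitary $U,V$ with $\|U'\|\le e^{q/4}$ on $\mathbb R$.*

*In particular, distinguishing the two cases is NP-hard.*

By the inequalities of Bernstein and Cauchy, the second case covers all polynomial factors of order at most $e^{q/4}$ and all factors of width at least $2e^{-q/4}$. So approximation is NP-hard even if both the filter length and the residual may lose a factor $e^{q/5}\ge2^M$. This holds for the polynomial SVD and EVD and for their holomorphic versions.

*Proof.* Relabel so that the cycles of $\tau$ consist of consecutive integers. Let $\Pi$ be the matrix of $\tau$ and $W$ the corresponding direct sum of matrices $W_k$, so that $W(\Omega+2\pi)=W(\Omega)\Pi$. Put $h=2\pi/(3r)$ and $\lambda=h/(2q)$, and define $\chi$ as in (6).

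Divide $[0,2\pi)$ into $r$ consecutive triples of cells of length $h$. Let $d_i^0=i+1$ on this interval, except that $d_i^0=1$ on the middle cell of the $l$-th triple when $i\in I_l$. Extend by $d_i^0(\Omega+2\pi)=d^0_{\tau(i)}(\Omega)$, and put
$$D=\operatorname{diag}(\chi'*d_i^0),\qquad B_0=WDW^P .$$
Then $B_0$ is periodic, $B_0\ge I$ on $\mathbb R$, and $|B_0|_\lambda=O(M)$.

The Fourier coefficients of the entries of $B_0$ are those of the step functions, multiplied at frequency $\xi$ by $(\pi\lambda\xi/2)/\sinh(\pi\lambda\xi/2)$. Truncating and rounding gives, in time $q^{O(1)}$, a para-Hermitian $B$ with $\|B-B_0\|_F\le e^{-q}$ on $\mathbb R$.

*First case.* Write $\Pi=\Pi_1\cdots\Pi_r$ according to (9). Choose a skew-Hermitian $G_l$, supported on $I_l$, with $e^{G_l}=\Pi_l^{-1}$ and $\|G_l\|\le\pi$. Let $\omega_l$ be the centre of the $l$-th middle cell, and solve
$$T'=\Gamma T,\quad T(0)=I,\qquad\Gamma(\Omega)=\sum_{l=1}^r\sum_{t\in\mathbb Z}\chi'(\Omega-\omega_l-2\pi t)\,\Pi^{-t}G_l\Pi^t .$$
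Since $\Gamma(\Omega+2\pi)=\Pi^{-1}\Gamma(\Omega)\Pi$, we have $(WT)(\Omega+2\pi)=(WT)(\Omega)\,\Pi T(2\pi)$.

The density $\chi'$ has mass at most $2e^{-q}$ outside $[-h/4,h/4]$. Replace it by its normalized restriction to that interval, and call the resulting solution $T_0$. Duhamel's formula gives $\|T-T_0\|=O(re^{-q})$ on $[0,2\pi]$, and $T_0(2\pi)=\Pi^{-1}$.

The matrix $T_0$ is a permutation matrix, except within $h/4$ of some $\omega_l$. There it is a unitary matrix acting on $I_l$ times a permutation matrix, and the entries of $D$ indexed by $I_l$ are within $2Me^{-q}$ of $1$. So $T_0^HDT_0$ is everywhere within $O(Me^{-q})$ of a diagonal matrix.

Write $\Pi T(2\pi)=e^J$ with $J$ skew-Hermitian and $\|J\|=O(re^{-q})$. Then $WTe^{-\Omega J/(2\pi)}$ is para-unitary and diagonalizes $B$ up to $q^{O(1)}e^{-q}$. It has width $q^{-O(1)}$, because $|\Gamma|_\lambda=O(r/\lambda)$. Column phases do not affect the off-diagonal energy, so Lemma 6 with accuracy $e^{-q}$ proves the first claim, for $c_2$ large.

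*Second case.* Suppose that $\|B-USV^P\|_2\le e^{-q/2}$ and $\|U'\|\le\Lambda:=e^{q/4}$. We deduce (9).

Consider the windows $|\Omega-th|\le h/2$, for $t=0,\dots,3r$. On window $t$, the matrix $D$ is within $2Me^{-2q}$ of $\tilde D=\operatorname{diag}(\tilde d_i)$, where
$$\tilde d_i=(1-\chi(\Omega-th))\,d_i^0(th-)+\chi(\Omega-th)\,d_i^0(th+).$$
Hence $e(\Omega)=\|W\tilde DW^H-USV^H\|_F$ has $L^2$ norm at most $2e^{-q/2}$ on each window.

Partition the indices into *classes* on each window. On windows $3l-2$ and $3l-1$, use $I_l$ and the remaining singletons. On windows $3l$, use singletons only.

For $a,b$ in different classes, $\tilde d_a-\tilde d_b=\alpha(1-\chi)+\alpha'\chi$ with nonzero integers $\alpha,\alpha'$ of modulus at most $M$. This has modulus below $1/2$ only if $\alpha\alpha'<0$ and $1/(4M)\le\chi\le1-1/(4M)$. There its slope is at least $1/(2M\lambda)$ in modulus, since $\chi'=2\chi(1-\chi)/\lambda$. As $\lambda\le1$, we get
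$$\operatorname{meas}\{|\tilde d_a-\tilde d_b|<\gamma\}\le4M\gamma\qquad(0<\gamma\le1/2). \tag{10}$$

Let $x$ be a column of $W^HU$. We claim that at every point of a window, one class carries more than $2/3$ of $\|x\|^2=1$.

Otherwise, some union of classes carries between $1/3$ and $2/3$ at some point. As $\|x'\|\le2\Lambda$, it carries between $1/4$ and $3/4$ on a subinterval of length $\ell=1/(48\Lambda)$. At each point of that subinterval there are $a,b$ in different classes with $|x_a||x_b|\ge1/(4M)$.

By (10) with $\gamma=\ell/(4M^3)$, all differences between classes are at least $\gamma$ on at least half of the subinterval. The pointwise inequality (8), applied to $W\tilde DW^H$, gives $e\ge\gamma/(24M)$ there. The $L^2$ norm of $e$ is then at least $cM^{-4}e^{-3q/8}$. This exceeds $2e^{-q/2}$ when $c_2$ is large, which proves the claim.

By continuity, the dominant class of each column is constant on each window. Let $\beta_l(i)$ be the dominant index of column $i$ on window $3l$. The rows of $W^HU$ have unit norm, so $\beta_l$ is a permutation. Comparing dominant classes at the common endpoints of consecutive windows gives $\beta_{l-1}\beta_l^{-1}\in\mathfrak S_{I_l}$.

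Finally, $(W^HU)(2\pi)=\Pi^{-1}(W^HU)(0)$, so $\beta_r=\tau^{-1}\beta_0$. Therefore
$$\tau=(\beta_0\beta_1^{-1})(\beta_1\beta_2^{-1})\cdots(\beta_{r-1}\beta_r^{-1}),$$
which is (9). ∎

The matrix $B_0$ in this proof is already block pseudo-circulant. All the difficulty lies in removing the multiplexing.

## 6 Conclusions

Up to factors polynomial in the matrix size, the best trade-off between filter length and residual energy can be reached at polynomial cost when pseudo-circulant blocks are allowed. It is NP-hard to approach when they are not. Bounding the filter length also makes the decomposition stable: crossings of singular values cost only a power of $\log(1/\varepsilon)$, and the exponent is their order of contact.

The power of $M$ in Theorem 1 is far too large for the worst-case bound to guide an implementation. Reducing it, and analysing the algorithm in floating point arithmetic, remain open.
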